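# Distributionally Robust Product-line Pricing under Mixtures of GEV Models: The Exact Boundary of Tractability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a firm that prices a product line under a mixture of network generalized extreme value (GEV) models and trusts neither the mixing distribution nor the choice probabilities. Deviations from the former are penalized by a φ-divergence, and deviations from the latter by relative entropy. We show that enough ambiguity makes the problem convex, and we determine exactly how much is needed. When the price sensitivity parameters are uncertain but homogeneous over products, an explicit index decides the matter. If the index is at most one, the problem is a convex program, solvable in polynomial time for any number of products, nests and mixture components. If it exceeds one, there is no polynomial-time approximation scheme unless P = NP. We further find the exact index for arbitrary price sensitivity parameters under the Kullback–Leibler divergence. For mixed logit with a known price sensitivity $b$, the boundary is a penalty of $1/b$ per unit of Kullback–Leibler divergence. The $\chi^2$, Hellinger and Burg divergences give hard problems at every penalty level.

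## 1. Introduction

A firm that sets prices with a discrete choice model seldom knows its parameters. One response is to average the profit over a list of parameter scenarios. This gives a mixed logit or mixed GEV problem, which can have many local optima. The known approximation schemes for mixed logit are exponential in the number of scenarios.

The opposite response is to plan for the worst scenario. Mai and Jaillet (2019) show that this is tractable under GEV models if the uncertainty set is convex and the price sensitivity parameters (PSP) are homogeneous, either globally or within the blocks of a separable model. They observe that the resulting prices can be too conservative, and they propose distributionally robust pricing as the next problem. That problem lies between the two responses, and it is not clear which of them it resembles. We answer this question for divergence penalties.

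**Our contributions:** Our adversary has two instruments. It can reweight the scenarios, at a cost given by a φ-divergence with curvature $\kappa=\sup_r r\phi''(r)$. It can also distort the choice probabilities within a scenario, at a cost of $\lambda$ per unit of Kullback–Leibler (KL) divergence. The value $\lambda=\infty$ removes the second instrument. The nest scales are at most $\mu$, where $\mu=1$ is logit, and the PSP lie in $[\underline b,\overline b]$.

Table 1 summarizes the results. When the condition in a row holds, one change of variables makes the problem convex, whatever the utilities, the nesting networks and the number of scenarios. When it fails, by however little, the problem is NP-hard to approximate within some constant factor, even without constraints on the prices.

| Setting | Exact condition for tractability |
|---|---|
| Logit, known PSP, any $\lambda$ | $\overline b\kappa\le1$ |
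| Network GEV, uncertain homogeneous PSP | $\max\{\mu\overline b\kappa,\ (\mu\overline b-\underline b)\lambda\}\le1$ |
| Network GEV, arbitrary PSP, KL divergence | $\mu(\overline b-\underline b)\lambda+\overline b\max\{\mu\kappa,(\mu-1)\lambda\}\le1$ |
| $\chi^2$, Hellinger or Burg divergence | never |

*Table 1. The boundary of tractability, assuming P ≠ NP.*

The convex regime needs no separability of the model, no convexity of the set of scenarios and no bound on market shares. It is not explained by constant markups, which can lose half of the optimal value there. We also derive an algorithm for large KL balls, and the existence of price equilibria among ambiguity-averse multiproduct firms.

**Literature review:** Hanson and Martin (1996) show that logit profit is not concave in prices. For a single model, concavity is recovered in the purchase probabilities under nested logit (Li and Huh 2011) and under GEV models with homogeneous PSP (Zhang et al. 2018). Gallego and Wang (2014) treat nested logit with product-specific PSP.

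This concavity does not survive mixing (Li et al. 2019). For mixed logit with PSP common to all segments, van de Geer and den Boer (2022) and Pham and Mai (2026a) give approximation schemes that are exponential in the number of segments. Marandi and Lurkin (2023) and Zhu et al. (2026) give global methods for general PSP, and the latter prove NP-hardness when prices come from a finite grid. Pham and Mai (2026b) give a global method for constrained nested logit whose complexity bound is exponential in the number of nests. These papers maximize expected profit. We show that ambiguity can remove the exponential dependence.

Divergence penalties are a standard model of ambiguity (Hansen and Sargent 2001, Maccheroni et al. 2006), as are divergence balls (Ben-Tal et al. 2013). Lim and Shanthikumar (2007) use relative entropy in dynamic pricing, and Li and Webster (2023) study risk-adjusted pricing under a single logit or nested logit model. Guan and Mišić (2023) study randomized robust prices. Liu et al. (2024) study distributionally robust logit competition among single-product firms. We know of no earlier classification of distributionally robust pricing by complexity.

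We borrow four ideas. The exponential change of variables appears in Pham and Mai (2026a), who show that it makes the profit of one logit segment quasiconcave. For logit with homogeneous PSP, our Lemma 1 reduces to the inequality of Beckenbach (1950) and Dresher (1953). Lemma 2 uses relative smoothness (Bauschke et al. 2017). Our attainable functions are an approximate version of expressibility in valued constraint satisfaction (Cohen et al. 2006).

**Paper outline:** Section 2 states the model. Sections 3 and 4 treat homogeneous and arbitrary PSP. Section 5 gives consequences and an example, and Section 6 concludes. Appendix A contains the longer proofs.

**Notation:** Vectors are in boldface, and $[m]=\{1,\dots,m\}$. We use $0\cdot\infty=0$ and $1/\infty=0$. Throughout, $\beta=\mu\overline b$ and $\eta=1/\lambda$.

## 2. Background: Network GEV Models and Distributional Ambiguity

There are $m$ products and a no-purchase option $0$. Product $i$ has cost $c_i$, price $x_i$ and markup $z_i=x_i-c_i$, and we put $z_0=0$.

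A *scenario* is a random utility model with mean utilities $a_i-b_ix_i$ and a GEV generating function $G$. With the *attractions* $A_i=e^{a_i-b_ic_i}$ and $Y_i=A_ie^{-b_iz_i}$, its choice probabilities are
$$P_i=\frac{Y_i\,\partial_iG(\mathbf Y)}{1+G(\mathbf Y)},\qquad P_0=\frac1{1+G(\mathbf Y)}.$$

In a network GEV model (Daly and Bierlaire 2006), the products are the leaves of a rooted acyclic graph. A leaf has $G_i=Y_i$, an inner node $v$ has
$$G_v=\Big(\sum_{u\text{ child of }v}\theta_{vu}G_u^{\mu_v}\Big)^{1/\mu_v},\qquad\theta_{vu}>0,$$
and $G$ is the function at the root. The *scales* $\mu_v$ lie in $[1,\mu]$ and do not decrease along arcs. This family includes the multinomial, nested, cross-nested and paired combinatorial logit models. A scenario may omit some products.

The value of a scenario is its worst penalized profit,
$$S(\mathbf z)=\min_Q\Big\{\sum_{i=0}^mQ_iz_i+\lambda\,\mathrm{KL}(Q\|P)\Big\}=-\lambda\log\sum_{i=0}^mP_ie^{-z_i/\lambda}.\tag{1}$$
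The second equality is the Gibbs variational formula. The same value results if the adversary changes the law of the utility noise instead of $P$. For $\lambda=\infty$, $S$ is the expected profit. In both cases,
$$S=U^{-1}\Big(\sum_iP_iU(z_i)\Big),\qquad U(t)=\frac{1-e^{-\eta t}}{\eta},$$
where $U(t)=t$ if $\eta=0$.

An instance consists of $K$ scenarios with nominal probabilities $\tau_k>0$. Each has its own attractions, network and PSP in $[\underline b,\overline b]\subset(0,\infty)$. The problem is
$$V^*=\sup_{\mathbf z\ge0}V(\mathbf z),\qquad V(\mathbf z)=\min_{\mathbf q}\Big\{\sum_kq_kS_k(\mathbf z)+\sum_k\tau_k\phi(q_k/\tau_k)\Big\},\tag{DRO}$$
where $\mathbf q$ ranges over probability vectors. The restriction $\mathbf z\ge0$ loses nothing, because raising all negative markups to zero lowers the profit from no customer.

The function $\phi$ is twice continuously differentiable on $(0,\infty)$, with $\phi''>0$, $\phi(1)=\phi'(1)=0$ and $\phi(0)=\phi(0+)$. Its *curvature* is
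$$\kappa=\sup_{r>0}r\phi''(r)\in(0,\infty].$$
We call $\phi$ *regular* if $\phi'(\infty)=\infty$ or if $r\phi''(r)\to\kappa$ as $r\to0$. The common smooth divergences are regular:

- KL has $\phi(r)=\kappa(r\log r-r+1)$, so its curvature is the penalty weight.
- Jensen–Shannon has $\phi''(r)=\kappa/(r(1+r))$.
- The other Cressie–Read divergences have $\phi''(r)\propto r^{j-2}$ with $j\ne1$, so $\kappa=\infty$. They include $\chi^2$, Hellinger and Burg.

In complexity statements, $\phi,\lambda,\mu,\underline b,\overline b$ are fixed. The finite parameters are rational, and $\phi$ can be evaluated to any precision in polynomial time. The input lists the attractions, arc weights, scales, PSP and $\tau_k$ as rational numbers in binary. A class of instances is *hard* if, for some $\delta>0$, approximating $V^*$ within a factor $1-\delta$ is NP-hard.

## 3. Distributionally Robust Pricing under Homogeneous Price Sensitivity Parameters

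In this section all products share one PSP within a scenario. That PSP may differ between scenarios. Define
$$\chi_1=\max\{\beta\kappa,\ (\beta-\underline b)\lambda\}.$$

**Theorem 1 (Dichotomy for homogeneous PSP).**

*(i) If $\chi_1\le1$, then $e^{-V/\kappa}$ is convex in the variables $w_i=e^{-\beta z_i}$. Every local optimum of (DRO) is global. Markups with $V\ge V^*-\epsilon$ can be found in time polynomial in the input length and $\log(1/\epsilon)$.*

*(ii) If $\chi_1>1$ and $\phi$ is regular, then (DRO) is hard. This holds even if every scenario is a nested logit model with at most one nontrivial nest, of two products.*

The case $\lambda=\infty$ is the direct distributionally robust version of the model of Mai and Jaillet. It is tractable only for logit with a known PSP. With any nesting, or any uncertainty in the PSP, it is hard however small the penalty $\phi$ is, although the pure worst-case problem is easy. Tractability returns when the firm also has enough doubt about the GEV probabilities themselves.

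We prove part (i) from Lemmas 1 and 2, and part (ii) from Lemma 3 and Proposition 1. The first lemma concerns a single scenario. It allows arbitrary PSP, which we need in Section 4.

**Lemma 1.** *Let $\lambda<\infty$, and consider a scenario whose scales are at most $\nu$. Suppose that $\sigma>0$ and $\beta_1,\dots,\beta_m$ satisfy*
$$\nu b_i\le\beta_i,\qquad(1+\sigma)\beta_i\le\nu b_i+\eta,\qquad\sigma\ge1-1/\nu.\tag{2}$$
*Then $e^{-S/(\sigma\lambda)}$ is convex in the variables $w_i=e^{-\beta_iz_i}>0$. This remains true if some leaves are replaced by leaves with constant $Y_i$ and zero markup.*

*Proof.* Add a top node of scale $1$, whose children are the root and a leaf $0$ with $Y_0=1$, both with arc weight $1$. Put $t_v=\mu_v/\nu$ at inner nodes and $t_v=1$ at leaves. Then $t_v\in[1/\nu,1]$, and $t_v$ does not decrease along arcs. Define
$$H_v=G_v^\nu,\qquad L_v=\sum_{i=0}^me^{-\eta z_i}\frac{\partial\log G_v}{\partial\log Y_i}.$$
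At a leaf $L_i=e^{-\eta z_i}$, and at the top node $L_v=e^{-S/\lambda}$. The definition of $G_v$ and the chain rule give
$$H_v^{t_v}=\sum_u\theta_{vu}H_u^{t_v},\qquad L_vH_v^{t_v}=\sum_u\theta_{vu}L_uH_u^{t_v}.\tag{3}$$

Every $H_v$ is concave in $\mathbf w$. At a leaf it is constant or a multiple of $w_i^{\nu b_i/\beta_i}$. At an inner node, use (3) and the fact that $(\sum_u\theta_uh_u^t)^{1/t}$ is concave and increasing in $\mathbf h>0$ when $0<t\le1$.

We claim that
$$X_v(t)=(L_vH_v^t)^{1/(\sigma+t)}$$
is convex in $\mathbf w$ for every node $v$ and every $t\in[0,t_v]$. At each node it suffices to treat $t=t_v$, because
$$X_v(t)=X_v(t_v)^{p}H_v^{1-p},\qquad p=\frac{\sigma+t_v}{\sigma+t}\ge1.$$
Indeed, $x^ph^{1-p}$ is the perspective of $x^p$. It is therefore convex, and it is increasing in $x$ and nonincreasing in $h$.

We now argue by induction from the leaves. At a leaf, $X_i(1)$ is constant or a multiple of a power of $w_i$ with exponent $(\nu b_i+\eta)/((1+\sigma)\beta_i)\ge1$. At an inner node, (3) gives
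$$X_v(t_v)=\Big(\sum_u\theta_{vu}X_u(t_v)^{\sigma+t_v}\Big)^{1/(\sigma+t_v)}.$$
Each $X_u(t_v)$ is positive and convex, since $t_v\le t_u$. The right side is a weighted $\ell_{\sigma+t_v}$ norm of these functions, and $\sigma+t_v\ge1$ by (2). This proves the claim. At the top node, $X_v(0)=e^{-S/(\sigma\lambda)}$. ∎

The next lemma passes from single scenarios to the robust objective.

**Lemma 2.** *If $\kappa<\infty$ and every $E_k=e^{-S_k/\kappa}$ is convex in $\mathbf w$, then $e^{-V/\kappa}$ is convex in $\mathbf w$.*

*Proof.* Fix $\mathbf w^0$, and let $S_k^0$, $V^0$ and $\mathbf q^0$ be the values and the minimizer there. On the support of $\mathbf q^0$, the quantity $S_k^0+\phi'(q_k^0/\tau_k)$ is constant. Since $\phi''(r)\le\kappa/r$,
$$\phi(r)\le\phi(r^0)+\phi'(r^0)(r-r^0)+\kappa\big(r\log(r/r^0)-r+r^0\big)\qquad(r\ge0,\ r^0>0).$$
Hence every $\mathbf q$ supported in the support of $\mathbf q^0$ satisfies
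$$\sum_kq_kS_k+\sum_k\tau_k\phi(q_k/\tau_k)\le V^0+\sum_kq_k(S_k-S_k^0)+\kappa\,\mathrm{KL}(\mathbf q\|\mathbf q^0).$$
Minimizing the right side by the Gibbs formula, we obtain
$$e^{-V(\mathbf w)/\kappa}\ge e^{-V^0/\kappa}\sum_kq_k^0\frac{E_k(\mathbf w)}{E_k(\mathbf w^0)},$$
with equality at $\mathbf w^0$. So $e^{-V/\kappa}$ is a pointwise maximum of convex functions. ∎

We turn to hardness. Suppose that one scenario has almost all of the nominal probability and has value $T$, where $0<T<\phi'(\infty)$. To first order, each other scenario then contributes the loss
$$\psi(S)=\max_{r\ge0}\{r(T-S)-\phi(r)\},\qquad S\ge0.$$
We make this precise in Appendix A.3.

The function $\psi$ is convex and continuously differentiable, and the maximizer is $r(S)=-\psi'(S)$. We have $r(0)>0$. Wherever $r(S)>0$,
$$\phi'(r(S))=T-S,\qquad\psi''(S)=1/\phi''(r(S)).\tag{4}$$

From now on, hardness constructions use only scenarios of the form in Theorem 1(ii). Let $\Omega=[0,\infty]$, where an infinite markup withdraws the product. Since $Y_iU(z_i)\to0$ as $z_i\to\infty$, the value of such a scenario extends continuously to the compact set $\Omega^m$.

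**Definition 1.** Fix $T$. A continuous function $g$ on $\Omega^n$ is *attainable* if, for every $\epsilon>0$, there are finitely many scenarios of the class under study, weights $\omega_k>0$ and a constant $C$ such that
$$\Big|\min_{\mathbf y}\sum_k\omega_k\psi(S_k(\mathbf z,\mathbf y))+C-g(\mathbf z)\Big|\le\epsilon\qquad\text{for all }\mathbf z\in\Omega^n.$$
Here $\mathbf y$ lists the markups, in $\Omega$, of finitely many auxiliary products.

Attainable functions are closed under nonnegative combinations, addition of constants, minimization over a variable and uniform limits. For sums, one uses disjoint auxiliary products.

We can also fix a markup. Suppose that an attainable $f$ has a unique minimizer $\zeta$, and that $g(\mathbf z,y)$ is attainable. Then $g(\mathbf z,\zeta)$ is attainable, because by compactness it is the uniform limit of $\min_y\{g(\mathbf z,y)+M(f(y)-f(\zeta))\}$ as $M\to\infty$. We then say that $\zeta$ *can be fixed*.

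The basic attainable functions are
$$f_{\gamma,\zeta}(z)=-e^{-\gamma z}U(z-\zeta).$$
Their derivative is $e^{-\gamma z}D(z)$, where $D=\gamma U(z-\zeta)-e^{-\eta(z-\zeta)}$ and $D'=(\gamma+\eta)e^{-\eta(z-\zeta)}$. So $f_{\gamma,\zeta}$ strictly decreases up to a point $\zeta+z_\gamma$ and strictly increases afterwards, where $z_\gamma>0$ does not depend on $\zeta$. Moreover,
$$-\frac{f_{\gamma,\zeta}''}{f_{\gamma,\zeta}'}=\gamma-\frac{D'}{D}\longrightarrow\begin{cases}\gamma&\text{as }z-\zeta\to+\infty,\\\gamma+\eta&\text{as }z-\zeta\to-\infty.\end{cases}\tag{5}$$
Put $\zeta_j=jz_{\overline b}$.

**Lemma 3.** *If $j\ge1$ and $\psi'(\zeta_j)<0$, then $\zeta_j$ can be fixed, and $f_{\gamma,\zeta_j}$ is attainable for $\gamma\in\{\underline b,\overline b,\beta\}$.*

The proof is in Appendix A.2. The next result says that one attainable function that is concave in $w=e^{-\beta z}$, with a margin and at a large markup, is enough for hardness.

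**Proposition 1.** *For every $d\in(0,\beta)$ there is a number $Z_d$, independent of $T$, with the following property. Suppose that for some $T$ and some $Z\ge Z_d$ we have $\psi'(Z)<0$. Suppose also that some attainable $g:\Omega\to\mathbb R$ is strictly decreasing on $[0,Z]$, is twice continuously differentiable near $Z$, and satisfies*
$$g'(Z)<0,\qquad g''(Z)\le-d\,g'(Z).\tag{6}$$
*Then the class is hard.*

The proof, in Appendix A.3, turns $g$ into a product with exactly two optimal prices and then encodes the maximum independent set problem.

*Proof of Theorem 1.* (i) Let $\lambda<\infty$, and take a scenario with PSP $b$. Apply Lemma 1 with $\nu=\beta/b\ge\mu$, $\beta_i=\beta$ and $\sigma=\eta/\beta$. The first two conditions in (2) hold with equality, and the third reads $(\beta-b)\lambda\le1$. Thus $e^{-\beta S}$ is convex.

If $\lambda=\infty$, then $\chi_1\le1$ forces $\beta=\underline b$. The argument then applies to every finite $\lambda$, and convexity passes to the limit.

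In both cases $e^{-S/\kappa}$ is convex, because it is $e^{-\beta S}$ raised to the power $1/(\beta\kappa)\ge1$. Lemma 2 gives the convexity of $e^{-V/\kappa}$. The running time is verified in Appendix A.1.

(ii) Suppose first that $\beta\kappa>1$, and choose $d\in(1/\kappa,\beta)$. We can find $T$, $Z\ge Z_d$ and $r>0$ with
$$r\phi''(r)>1/d,\qquad T-Z=\phi'(r).$$
If $\phi'(\infty)=\infty$, fix such an $r$ and take $Z$ large. Otherwise regularity gives $r\phi''(r)\to\kappa$ as $r\to0$, and hence $\phi'(0+)=-\infty$. We then fix $T$ and take $r$ small.

By (4), $\psi'(Z)=-r<0$ and $\psi''(Z)<-d\,\psi'(Z)$. Let $S_A$ be the value of a one-product logit scenario with attraction $A$. We have $S_A(z)\le z$. As $A\to\infty$, $S_A(z)\to z$ uniformly on $[0,Z+1]$, together with its first two derivatives. For large $A$, Proposition 1 therefore applies to $g=\psi\circ S_A$.

Suppose next that $(\beta-\underline b)\lambda>1$. Choose $d\in(\underline b+\eta,\beta)$ and $Z=Z_d$. By (5), $g=f_{\underline b,\zeta_j}$ satisfies (6) for some $\zeta_j>Z$. If $\phi'(\infty)=\infty$, take $T=\zeta_j$. Otherwise $\phi'(0+)=-\infty$, and we take any admissible $T$. In either case $\psi'(Z)\le\psi'(\zeta_j)<0$. Lemma 3 and Proposition 1 complete the proof. ∎

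## 4. Distributionally Robust Pricing under Heterogeneous Price Sensitivity Parameters

We now let the PSP depend on both the product and the scenario, with no partition structure. Define
$$\chi_2(\underline b,\overline b)=\mu(\overline b-\underline b)\lambda+\overline b\max\{\mu\kappa,(\mu-1)\lambda\}.$$
Let $\underline b_i$ and $\overline b_i$ be the smallest and largest PSP of product $i$ over the scenarios.

**Theorem 2 (Dichotomy for arbitrary PSP).**

*(i) Suppose that $\chi_2(\underline b_i,\overline b_i)\le1$ for every $i$, as is the case when $\chi_2(\underline b,\overline b)\le1$. Then the conclusions of Theorem 1(i) hold in the variables $w_i=e^{-\mu\overline b_iz_i}$.*

*(ii) If $\chi_2(\underline b,\overline b)>1$ and $\phi$ is the KL divergence, then (DRO) is hard, even for the scenarios described in Theorem 1(ii).*

Part (i) is a condition on each product separately. Differences in PSP between products play no role in it, even within a nest. The other Cressie–Read divergences are already hard by Theorem 1, so the classification is complete for that family.

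### 4.1. Convexity of the Transformed Problem

*Proof of Theorem 2(i).* Let $\lambda<\infty$. Apply Lemma 1 to each scenario with
$$\nu=\mu,\qquad\beta_i=\mu\overline b_i,\qquad\sigma=\max\{\kappa/\lambda,\ 1-1/\mu\}.$$
The first and third conditions in (2) are immediate. The second follows from $(1+\sigma)\mu\overline b_i\le\mu\underline b_i+\eta$. After multiplication by $\lambda$, this inequality is exactly $\chi_2(\underline b_i,\overline b_i)\le1$. Since $\sigma\lambda\ge\kappa$, each $e^{-S_k/\kappa}$ is convex.

If $\lambda=\infty$, the hypothesis forces $\mu=1$ and $\underline b_i=\overline b_i$. It then holds for every finite $\lambda$, and we pass to the limit. Lemma 2 and Appendix A.1 finish the proof. ∎

### 4.2. Hardness beyond the Boundary

To reach the exact boundary we use a chain of products with widely separated markups. Each link can slow the exponential decay of an attainable function, until the decay is slow enough for Proposition 1.

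**Lemma 4.** *Let $\phi$ be the KL divergence, let $\lambda<\infty$, and put $s=\lambda/\kappa$ and $p=\mu\underline b+\eta$. Let $(\alpha,\gamma)$ be one of the pairs*

*(a) $(sp,\ s\beta)$;*

*(b) $(p,\ \beta-\overline b)$, provided that $\mu>1$.*

*If $d>0$ and $e^{-dz}$ is attainable, then so is $e^{-d'z}$, where $d'=\alpha d/(d+\gamma)$.*

The proof is in Appendix A.4.

*Proof of Theorem 2(ii).* If $\lambda=\infty$, then $\chi_2>1$ implies $\chi_1>1$, and Theorem 1 applies. Let $\lambda<\infty$ and fix any $T>0$. Then $\psi(S)=\kappa(e^{(T-S)/\kappa}-1)$, so $\psi'<0$ everywhere.

Since $\chi_2>1$, at least one of the inequalities
$$\mu(\overline b-\underline b)\lambda+\beta\kappa>1,\qquad\mu(\overline b-\underline b)\lambda+(\beta-\overline b)\lambda>1$$
holds. When $\mu=1$, the second implies the first. The two inequalities are equivalent to $\alpha-\gamma<\beta$ for the pairs (a) and (b), respectively. So some pair allowed in Lemma 4 has $\alpha-\gamma<\beta$.

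By Lemma 3, the functions
$$\eta e^{-\eta\zeta_j}f_{\underline b,\zeta_j}(z)=e^{-(\underline b+\eta)z}-e^{-\eta\zeta_j}e^{-\underline bz}$$
are attainable. So is their uniform limit $e^{-(\underline b+\eta)z}$.

Start from this function and apply Lemma 4 repeatedly. Since $1/d'=1/\alpha+(\gamma/\alpha)(1/d)$, the exponents converge to $\max\{\alpha-\gamma,0\}<\beta$. Hence $g(z)=e^{-dz}$ is attainable for some $d\in(0,\beta)$, and Proposition 1 applies. ∎

## 5. Consequences and an Example

### 5.1. Approximation and Divergence Balls

**Corollary 1.** *Let $\chi$ be $\chi_1$ for homogeneous PSP, and $\chi_2(\underline b,\overline b)$ in general. If $1<\chi<\infty$, markups with $V\ge V^*/\chi-\epsilon$ can be found in polynomial time.*

*Proof.* Divide $\phi$ and $\lambda$ by $\chi$. The new objective $V'$ has index $1$. Profits and penalties are nonnegative, so $V/\chi\le V'\le V$. ∎

Next consider the worst expected profit over a KL ball of radius $\rho$ around the joint law of the scenario and the choice. Let $V_\lambda$ be the objective of (DRO) for the KL divergence with $\kappa=\lambda$. Our theorems make it tractable for $\lambda\le\lambda_c$. Here $\lambda_c=1/(\mu\overline b)$ for homogeneous PSP, and $\lambda_c=1/(\mu(2\overline b-\underline b))$ in general.

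**Corollary 2.** *Put $\rho_c=V^*_{\lambda_c}/\lambda_c$, which is determined by one convex program. If $\rho\ge\rho_c$, the ball problem can be solved within $2\epsilon$ by solving $\lceil\lambda_c\rho/\epsilon\rceil$ convex programs within $\epsilon$.*

*Proof.* By Lagrangian duality, the worst profit over the ball is $\sup_{\lambda>0}\{V_\lambda(\mathbf z)-\lambda\rho\}$. The ratio
$$V_\lambda/\lambda=-\log\sum_k\tau_k\sum_{i=0}^mP_i^ke^{-z_i/\lambda}$$
is nonincreasing in $\lambda$. So every $\lambda\ge\lambda_c$ gives a value of at most $0$, whereas the supremum over $(0,\lambda_c]$ is at least $0$. We may therefore restrict $\lambda$ to $(0,\lambda_c]$. Since $V_\lambda$ is nondecreasing in $\lambda$, rounding $\lambda$ up to a grid of step at most $\epsilon/\rho$ loses at most $\epsilon$. ∎

### 5.2. Competition, Constraints and Uncertainty Sets

For mixed logit, Aksoy-Pierson et al. (2013) prove that a price equilibrium exists when firms sell one product each and satisfy a bound on their market shares. In the convex regime neither restriction is needed.

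**Corollary 3.** *Divide the products among any number of firms, and restrict each markup to a compact interval in $[0,\infty)$. Suppose that each firm evaluates its own profit as in (DRO) and satisfies the condition of Theorem 1(i) or 2(i). Then a pure-strategy price equilibrium exists.*

*Proof.* From one firm's viewpoint, rival products are leaves with constant $Y_i$ and zero markup. By Lemmas 1 and 2, applied as before, its payoff is quasiconcave in its own variables $w_i$. Payoffs are continuous, and the strategy sets are compact and convex. The existence theorem of Debreu (1952) applies. ∎

Several other variants remain convex under the same conditions.

- Price bounds, and caps on nonnegative weighted sums of prices, are convex constraints in $\mathbf w$.
- For logit with known PSP, linear constraints on expected sales are linear in $\mathbf w$. They can be imposed in all scenarios at once.
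- The worst case $\inf_kS_k$ over an arbitrary set of scenarios gives the convex function $\sup_ke^{-S_k/\kappa}$.
- For the KL divergence, $e^{-V/\kappa}=\int e^{-S/\kappa}\,d\tau$ is also convex when $\tau$ is a continuous distribution.

### 5.3. Constant Markups Can Lose Half of the Value

Take logit scenarios with PSP $1$, the KL divergence with $\kappa=1$, and $\lambda=\infty$. Then $\chi_1=1$. Scenario 1 has probability $e^{-n}$ and contains only product 1, with attraction $e^n$. Scenario 2 has the remaining probability and contains only product 2, with attraction $e^{2n}$.

The markups $z_1=n-\log n$ and $z_2=2n-\log(2n)$ give $S_1\ge z_1-1$ and $S_2\ge z_2-1$. Hence $V^*\ge2n-O(\log n)$.

A constant markup $z$ gives both $V\le z+1$ and $V\le n+ze^{n-z}$. For $n\ge2$, the smaller of these bounds is at most $n+2\log n+1$. So the best constant markup earns at most a fraction $1/2+o(1)$ of $V^*$.

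## 6. Conclusion

Distributionally robust pricing under mixtures of network GEV models passes directly from convexity to hardness of approximation, at an explicit boundary. The boundary depends only on the penalties, the nest scales and the PSP.

Three questions remain open. For arbitrary PSP and divergences of finite curvature other than KL, we have not decided the range $\chi_1\le1<\chi_2$. For KL balls we have given only a sufficient condition. Beyond the boundary, the best approximation factor is unknown.

## References

Aksoy-Pierson M, Allon G, Federgruen A (2013) Price competition under mixed multinomial logit demand functions. *Management Science* 59(8).

Bauschke HH, Bolte J, Teboulle M (2017) A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications. *Mathematics of Operations Research* 42(2).

Beckenbach EF (1950) A class of mean value functions. *American Mathematical Monthly* 57.

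Ben-Tal A, den Hertog D, De Waegenaere A, Melenberg B, Rennen G (2013) Robust solutions of optimization problems affected by uncertain probabilities. *Management Science* 59(2).

Berman P, Karpinski M (1999) On some tighter inapproximability results. *Proceedings of ICALP*, LNCS 1644.

Cohen DA, Cooper MC, Jeavons PG, Krokhin AA (2006) The complexity of soft constraint satisfaction. *Artificial Intelligence* 170(11).

Daly A, Bierlaire M (2006) A general and operational representation of generalised extreme value models. *Transportation Research Part B* 40(4).

Debreu G (1952) A social equilibrium existence theorem. *Proceedings of the National Academy of Sciences* 38(10).

Dresher M (1953) Moment spaces and inequalities. *Duke Mathematical Journal* 20.

Gallego G, Wang R (2014) Multiproduct price optimization and competition under the nested logit model with product-differentiated price sensitivities. *Operations Research* 62(2).

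Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization*. Springer.

Guan X, Mišić VV (2023) Randomized robust price optimization. arXiv:2306.09659.

Hansen LP, Sargent TJ (2001) Robust control and model uncertainty. *American Economic Review* 91(2).

Hanson W, Martin K (1996) Optimizing multinomial logit profit functions. *Management Science* 42(7).

Li H, Huh WT (2011) Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. *Manufacturing & Service Operations Management* 13(4).

Li H, Webster S (2023) Optimizing risk-balancing return under discrete choice models. *Operations Research* 71(6).

Li H, Webster S, Mason N, Kempf K (2019) Product-line pricing under discrete mixed multinomial logit demand. *Manufacturing & Service Operations Management* 21(1).

Lim AEB, Shanthikumar JG (2007) Relative entropy, exponential utility, and robust dynamic pricing. *Operations Research* 55(2).

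Liu J, Su Z, Xu H (2024) Bayesian distributionally robust Nash equilibrium and its application. arXiv:2410.20364.

Maccheroni F, Marinacci M, Rustichini A (2006) Ambiguity aversion, robustness, and the variational representation of preferences. *Econometrica* 74(6).

Mai T, Jaillet P (2019) Robust product-line pricing under generalized extreme value models. arXiv:1912.09552.

Marandi A, Lurkin V (2023) An exact algorithm for the static pricing problem under discrete mixed logit demand. *EURO Journal on Computational Optimization* 11.

Pham HG, Mai T (2026a) Constrained pricing under finite mixtures of logit. arXiv:2602.08119.

Pham HG, Mai T (2026b) Constrained nested-logit pricing: An exact reformulation and global optimization method. arXiv:2611.09023.

van de Geer R, den Boer AV (2022) Price optimization under the finite-mixture logit model. *Management Science* 68(10).

Zhang H, Rusmevichientong P, Topaloglu H (2018) Multiproduct pricing under the generalized extreme value models with homogeneous price sensitivity parameters. *Operations Research* 66(6).

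Zhu H, He T, Tawarmalani M (2026) Optimal pricing under logit-based choice model. arXiv:2611.37009.

## Appendix A. Proofs

### A.1. Running Time in Theorems 1(i) and 2(i)

We use the following consequence of the ellipsoid method. Suppose that a convex function on the interior of a cube or simplex takes values in $[0,M]$ and can be evaluated to any precision in polynomial time. Then it can be minimized within $\epsilon$ in time polynomial in its input length, the dimension, $\log M$ and $\log(1/\epsilon)$.

To see this, shrink the domain towards its center by a factor $1-\delta$. This costs at most $\delta M$ and makes the function Lipschitz, with a constant polynomial in the dimension and $M/\delta$. Then optimize over the truncated epigraph using weak membership queries (Grötschel et al. 1988, Section 4.3).

We next bound $V$. A customer who buys at a markup above $t$ would also buy if all markups equaled $t$. This event has probability at most $G(\mathbf A)e^{-\underline bt}$. Since $S$ is at most the expected profit,
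$$0\le S\le\int_0^\infty\min\{1,G(\mathbf A)e^{-\underline bt}\}\,dt\le\frac{1+\log(1+G(\mathbf A))}{\underline b}.$$
Thus all $S_k$, and $V$, lie in $[0,\overline V]$, where $\overline V$ is polynomial in the input length.

Each $S_k$ can be evaluated by one pass through its network. The function minimized in (DRO) is convex in $\mathbf q$. It is bounded by $\overline V+\kappa\log(1/\min_k\tau_k)$, because $\phi(r)\le\kappa(r\log r-r+1)$. Hence $V$ can be evaluated in polynomial time.

Finally, minimize $e^{-V/\kappa}\in[e^{-\overline V/\kappa},1]$ over $\mathbf w\in(0,1]^m$ within $(\epsilon/\kappa)e^{-\overline V/\kappa}$. The resulting point has $V\ge V^*-\kappa\log(1+\epsilon/\kappa)\ge V^*-\epsilon$. ∎

### A.2. Proof of Lemma 3

Let $\Psi=\psi\circ U^{-1}$. A one-product logit scenario with PSP $\overline b$ and attraction $A$ has loss
$$\Psi\Big(\frac{Ae^{-\overline bz}U(z)}{1+Ae^{-\overline bz}}\Big).$$
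Subtract $\psi(0)$, divide by $A$ and let $A\to0$. The limit is uniform and equals $|\psi'(0)|f_{\overline b,0}$. Its unique minimizer is $\zeta_1$, so $\zeta_1$ can be fixed.

Suppose now that $\zeta$ can be fixed and that $\psi'(\zeta)<0$. Put two products with a common PSP $b$ in a nest of scale $\nu$. The choices $(\nu,b)=(1,\underline b)$, $(1,\overline b)$ and $(\mu,\overline b)$ give $\gamma=\nu b=\underline b$, $\overline b$ and $\beta$.

Fix the second markup at $\zeta$, and let both attractions tend to infinity in a constant ratio. The no-purchase probability tends to zero uniformly. Hence, for every $o>0$, the function
$$\Psi\Big(\frac{U(\zeta)+oe^{-\gamma z}U(z)}{1+oe^{-\gamma z}}\Big)$$
is attainable. Subtract $\psi(\zeta)$, divide by $o$ and let $o\to0$. The uniform limit is
$$\Psi'(U(\zeta))\,e^{-\gamma z}\big(U(z)-U(\zeta)\big)=|\psi'(\zeta)|\,f_{\gamma,\zeta}(z).$$
Here we used $U(z)-U(\zeta)=e^{-\eta\zeta}U(z-\zeta)$ and $\Psi'(U(\zeta))=e^{\eta\zeta}\psi'(\zeta)$.

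With $\gamma=\overline b$, this shows that $\zeta+z_{\overline b}$ can be fixed. Since $\psi'<0$ on $[0,\zeta_j]$, induction proves the lemma. ∎

### A.3. Proof of Proposition 1

Let $f=f_{\beta,\zeta_1}$ and $\tilde f=f_{\beta,\zeta_2}$, and let $z_f>\zeta_1$ be the minimizer of $f$. By (5), we can choose $Z_d>\max\{z_f,\zeta_2\}$ such that
$$f'(z)>0,\qquad f''(z)<-d\,f'(z)\qquad\text{for all }z\ge Z_d.\tag{7}$$
Since $\psi'(Z)<0$, Lemma 3 shows that $f$ and $\tilde f$ are attainable.

**Step 1: A function with separated minimizers.** The point $Z$ minimizes $g+Cf$ for no $C\ge0$. Indeed, $g'(Z)+Cf'(Z)=0$ forces $C>0$, and then (6) and (7) give $g''(Z)+Cf''(Z)<0$.

Consider the set of $C\ge0$ for which $g+Cf$ has a minimizer in $[0,Z]$, and the set for which it has a minimizer in $[Z,\infty]$. Both are closed, and together they cover $[0,\infty)$. The first contains all large $C$, because $z_f<Z$. It does not contain $0$, because $g$ decreases on $[0,Z]$ and $g'(Z)<0$. By connectedness, the two sets share some $C>0$.

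Let $h_1=g+Cf-\min(g+Cf)$, and let $\mathcal M$ be its zero set. Both $f$ and $g$ strictly decrease on $[0,z_f]$, so $\mathcal M\subset[z_f,\infty]$. Let $z'<Z<z''$ be the points of $\mathcal M$ nearest to $Z$ on each side, where $z''=\infty$ is allowed. Then
$$f(z')<f(z''),\qquad g(z')>g(z'').\tag{8}$$

**Step 2: Selecting two points.** Put $\xi=e^{-(\beta+\eta)z}$. The identity $U(a+b)=U(a)+e^{-\eta a}U(b)$ gives $\tilde f=f+c\xi$ with $c>0$. As a function of $\xi$,
$$f=\lambda e^{\eta\zeta_1}\xi-\lambda\xi^{\beta/(\beta+\eta)}\quad(\eta>0),\qquad f=\zeta_1\xi+\beta^{-1}\xi\log\xi\quad(\eta=0).$$
In both cases it is strictly convex.

By (8), there is $c'>0$ such that $f+c'\xi$ has equal values at $z'$ and $z''$. By strict convexity, it is larger at every other point of $\mathcal M$. Now
$$f+c'\xi=(c'/c)\tilde f+(1-c'/c)f.$$
If the last coefficient is negative, replace $-f$ by $g/C$, which agrees with it on $\mathcal M$ up to a constant. We obtain an attainable function $h_2$ that vanishes at $z'$ and $z''$ and is positive on the rest of $\mathcal M$.

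**Step 3: An interaction between two products.** Take a two-product logit scenario with PSP $\overline b$ and both attractions equal to $A$. With $y(z)=e^{-\overline bz}$ and $v(z)=y(z)U(z)$, its loss is
$$e(z_1,z_2)=\Psi\Big(\frac{A(v(z_1)+v(z_2))}{1+A(y(z_1)+y(z_2))}\Big).$$
Let $\Delta y=y(z')-y(z'')>0$ and $\Delta v=v(z')-v(z'')$. We have $\Delta v>0$, because $v=-f_{\overline b,0}$ strictly decreases beyond $\zeta_1$. We also have $\eta\Delta v\le\Delta y$, because $\eta v=y-e^{-(\overline b+\eta)z}$.

Since $\Psi'(0)=\psi'(0)<0$ and $\Psi''(0)=\psi''(0)+\eta\psi'(0)$, a second-order expansion in $A$ gives
$$e(z',z')-2e(z',z'')+e(z'',z'')=A^2\Big[\psi''(0)(\Delta v)^2+|\psi'(0)|\,\Delta v\,(2\Delta y-\eta\Delta v)\Big]+o(A^2).$$
Fix $A$ small enough that this is positive.

Encode $z'$ by $x=1$ and $z''$ by $x=0$. On these two points, $e=c_0+c_1(x_1+x_2)+c_2x_1x_2$ with $c_2>0$. By (8), $f$ and $g$ supply linear terms of both signs. So there are attainable functions $g_0(z)$ and $e_0(z_1,z_2)$ that equal $-x$ and $x_1x_2$ on the two points.

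**Step 4: Encoding a graph.** There is $\epsilon_0>0$ such that it is NP-hard to estimate the independence number $I$ of an $n$-vertex graph of maximum degree three within $\epsilon_0n$ (Berman and Karpinski 1999). For such a graph,
$$\min_{\mathbf x\in\{0,1\}^n}\Big\{-\sum_ux_u+\sum_{\text{edges }uv}x_ux_v\Big\}=-I.$$

Fix $\epsilon=\epsilon_0/10$. Choose disjoint open neighborhoods of $z'$ and $z''$, with union $\mathcal N$, such that rounding within them changes $g_0$ and $e_0$ by at most $\epsilon$. Let $B$ be the oscillation of $g_0$ plus three times the oscillation of $e_0$.

Choose $M_2>0$ with $M_2h_2>B$ on the compact set $\mathcal M\setminus\mathcal N$. The sets $\{z\notin\mathcal N:M_2h_2\le B\}$ and $\{M_2h_2\le-\epsilon\}$ are compact and disjoint from $\mathcal M$. So for large $M_1$, the attainable function $h=M_1h_1+M_2h_2$ satisfies
$$h(z')=h(z'')=0,\qquad h\ge-\epsilon\ \text{ on }\Omega,\qquad h\ge B\ \text{ outside }\mathcal N.$$

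Consider
$$\Phi(\mathbf z)=\sum_u(h+g_0)(z_u)+\sum_{\text{edges }uv}e_0(z_u,z_v).$$
Moving a coordinate from outside $\mathcal N$ to $z'$ does not increase $\Phi$. Rounding all coordinates afterwards increases it by at most $4\epsilon n$. Hence $-I-4\epsilon n\le\min\Phi\le-I$.

Fix $\epsilon$-accurate representations of $h+g_0$ and $e_0$ as in Definition 1. The losses are bounded, so their weights and constants can be taken rational. Use one copy for each vertex and each edge, with separate auxiliary products. This gives a function $J=\sum_{k\ge1}\omega_k\psi(S_k)$ and a computable number $C_0$ with
$$|\min J+C_0+I|\le7\epsilon n.\tag{9}$$
The scenarios are copies from a finite list that does not depend on the graph. Their number and their total weight are $O(n)$.

**Step 5: Returning to (DRO).** Add a one-product logit scenario $0$ on a new product, with maximum value $T$. Such a scenario exists, because the maximum value is continuous in the attraction and ranges over $(0,\infty)$. Since $V$ is nondecreasing in $S_0$, we may assume that $S_0=T$.

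For a small rational constant $\delta>0$, put $\tau_k=\delta\omega_k/n$ for $k\ge1$, and give the remaining probability to scenario $0$. With $r_k=q_k/\tau_k$,
$$V=T+\min_{\mathbf q}\Big\{\tau_0\phi(r_0)+\sum_{k\ge1}\tau_k\big[r_k(S_k-T)+\phi(r_k)\big]\Big\}.$$
Each bracket is at least $-\psi(S_k)$, with equality at $r_k=r(S_k)\le r(0)$. That choice gives $r_0=1+O(\delta)$, and hence $\phi(r_0)=O(\delta^2)$. Therefore
$$V=T-\delta J/n+O(\delta^2),\tag{10}$$
uniformly in the markups and the graph. Fix $\delta$ so that the error is at most $\epsilon\delta$.

Finally, replace the finitely many attractions by nearby rational numbers. We may also insert every omitted product into each scenario as a singleton nest, with an admissible PSP and an attraction equal to a small multiple of $1/n$. These changes can be made so small that each $S_k$, and hence $V$, moves by at most $\epsilon\delta$.

By (9) and (10), an estimate of $V^*$ within $\epsilon\delta$ determines $I$ within $10\epsilon n=\epsilon_0n$. Since $V^*$ is bounded by a constant, a sufficiently small constant relative error gives such an estimate. ∎

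### A.4. Proof of Lemma 4

For the KL divergence, $\psi(S)$ is an increasing affine function of $L^s$, where $L=\sum_{i=0}^mP_ie^{-\eta z_i}$. So $L^s$ is attainable for each scenario.

Take a large integer $N$ and a nest of scale $\mu$ with two products. The first has PSP $\underline b$ and markup $z$. The second has PSP $\overline b$ and markup $N+y$, where $y\in[-N,\infty]$. Choose the attractions so that $Y_1=N^{-1/\mu}e^{-\underline bz}$ and $Y_2=e^{-\overline by}$. Put
$$F=(Y_1^\mu+Y_2^\mu)^{1/\mu},\qquad\pi=(Y_1/F)^\mu,\qquad\Lambda=\pi e^{-\eta z}+(1-\pi)e^{-\eta(N+y)}.$$
Then
$$N\Lambda=e^{-pz}F^{-\mu}+N(1-\pi)e^{-\eta(N+y)}.\tag{11}$$
For each pair we construct an attainable function $H_N(z,y)$ and a lower bound $H_N^-\le H_N$.

*Pair (a).* Use the nest alone, with both attractions multiplied by $N^2$. Then
$$L=\frac{1+N^2F\Lambda}{1+N^2F},\qquad\Lambda\le L\le\Lambda+\frac1{N^2F}.$$
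Put $H_N=(NL)^s$ and $H_N^-=(e^{-pz}F^{-\mu})^s$.

*Pair (b).* Add a third product outside the nest, and fix its markup at $\zeta_j$ by Lemma 3. Let all attractions tend to infinity in suitable constant ratios. For every $o>0$, this shows that
$$\Big(\frac{e^{-\eta\zeta_j}+oF\Lambda}{1+oF}\Big)^s$$
is attainable. For fixed $N$, the function $F$ is bounded. The difference quotient at $o=0$ therefore converges uniformly to a positive multiple of $F(\Lambda-e^{-\eta\zeta_j})$. Letting $j\to\infty$ shows that $F\Lambda$ is attainable. Put $H_N=NF\Lambda$ and $H_N^-=e^{-pz}F^{1-\mu}$.

In both cases we set $H_N^-=0$ at $z=\infty$. The function $H_N^-$ is nondecreasing in $y$. For every $R>0$, we have $F\to e^{-\overline by}$ uniformly on $\Omega\times[-R,R]$ as $N\to\infty$. By (11), both $H_N$ and $H_N^-$ converge uniformly on that set to
$$H(z,y)=e^{-\alpha z+\gamma y}.$$

Since $e^{-dy}$ is a positive multiple of $e^{-d(N+y)}$, the function
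$$g_N(z)=\min_{y\in[-N,\infty]}\{H_N(z,y)+e^{-dy}\}$$
is attainable. Define
$$g(z)=\inf_{y\in\mathbb R}\{H(z,y)+e^{-dy}\}.$$
Shifting $y$ by $\alpha z/(d+\gamma)$ shows that $g(z)=g(0)e^{-d'z}$, with $0<g(0)\le2$. It remains to show that $g_N\to g$ uniformly.

Fix $\epsilon\in(0,1/2)$, and choose $R$ with $e^{-dR}=\epsilon$. Restricting $y$ to $[-R,R]$ raises $g$ by at most $\epsilon$. Indeed, a point $y>R$ can be replaced by $R$ at a cost of at most $\epsilon$, and a point $y<-R$ is worse than $y=0$. Hence $g_N\le g+\epsilon+o(1)$, uniformly in $z$.

For the reverse inequality, we bound $H_N+e^{-dy}$ from below on three ranges.

- If $|y|\le R$, it is at least $g-o(1)$.
- If $y<-R$, it is at least $1/\epsilon>g$.
- If $y>R$, it is at least $H_N^-(z,R)\ge H(z,R)-o(1)\ge g-\epsilon-o(1)$.

All three bounds are uniform in $z$. Thus $g$ is attainable, and so is $e^{-d'z}$. ∎
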